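# Complexity Separation for Saddle Point Problems with Non-Convex Components: Optimal Communication Needs Exponential Local Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated saddle point problems $f(x)+c(x,y)-g(y)$ on compact convex sets. Two groups of clients answer first-order queries for $f$ and $g$. The server holds $c$ and Hessian-similar proxies of $f$ and $g$. Only the whole objective is assumed strongly convex–strongly concave. Let $\kappa_f,\kappa_g$ be the ratios of the similarity constants to the strong convexity constants. We give a randomized method that contacts the groups $\mathcal O(\sqrt{\kappa_f}\log\frac1\varepsilon)$ and $\mathcal O(\sqrt{\kappa_g}\log\frac1\varepsilon)$ times, which is optimal for each. It evaluates the server's function exponentially many times in the dimension, and we prove that this is necessary. In high dimension, every randomized method with subexponentially many such evaluations needs $\Omega(\sqrt{\kappa_f\kappa_g}\log\frac1\varepsilon)$ contacts in total. This bound is tight up to logarithms. For general strongly monotone operators, even unlimited local work gives no acceleration.

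## 1 Introduction

In federated learning, communication is expensive and computation on the server is comparatively cheap. One can be traded for the other when the server's data resemble those of the clients.

**Definition 1 (Hessian similarity).** Two functions are *$\delta$-related* if the gradient of their difference is $\delta$-Lipschitz. For twice differentiable functions, this says that their Hessians differ by at most $\delta$ in norm.

Bylinkin et al. (2026) observed that the server may represent some client groups better than others. They minimize a $\mu$-strongly convex sum $f+g$, where the groups $M_f,M_g$ hold $f,g$ and the server holds $\delta_f$- and $\delta_g$-related proxies $f_1,g_1$. Their goal is *complexity separation*: about $\sqrt{\delta_f/\mu}$ rounds with $M_f$ and $\sqrt{\delta_g/\mu}$ rounds with $M_g$. They reach it when $g$ is convex. When only the sum is convex, their linearly convergent accelerated method loses a factor $(\delta_g/\delta_f)^{3/2}$, and they suggest that some such loss is unavoidable.

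For minimization, nested loops remove this loss up to logarithms (Theorem 1). The situation changes when the two groups hold opposite sides of a game:

$$\min_{x\in X}\max_{y\in Y}\ \big[h(x,y)=f(x)+c(x,y)-g(y)\big].\tag{1}$$

Now nesting multiplies the two complexities. Sliding methods avoid the product, but they need $f$ and $g$ to be convex and $c$ to be convex–concave. This leads to the question:

<p align="center"><i>What does complexity separation cost when convexity is assumed only of the whole objective?</i></p>

## 2 Related Works

### 2.1 Composite Optimization

Gradient sliding is due to Lan (2016). Lan and Ouyang (2021) extended it to the sum of a convex gradient and a monotone operator. For (1) with convex $f,g$ and a strongly convex–strongly concave $c$, Borodich et al. (2023) separated the calls to $f,g$ from the calls to $c$. Kovalev and Borodich (2024) separate any fixed number of convex functions and monotone operators. Lee et al. (2026) accelerate a strongly monotone problem given its decomposition into a convex gradient and a monotone operator. All these results assume convexity or monotonicity of each part.

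Without such a decomposition, nested acceleration gives a product of square-root condition numbers (Lin et al., 2020). Wang and Li (2020) improve this bound when the coupling is weak.

### 2.2 Similarity

For minimization under similarity, Arjevani and Shamir (2015) proved a lower bound of order $\sqrt{\delta/\mu}\log\frac1\varepsilon$ rounds. Kovalev et al. (2022) attained it while allowing a non-convex component. For saddle point problems and variational inequalities, the known rate is $\frac\delta\mu\log\frac1\varepsilon$ (Beznosikov et al., 2021; Kovalev et al., 2022). The matching lower bound of Beznosikov et al. splits the coupling between the machines. It therefore does not apply to (1), where the server owns the coupling.

These lower bounds allow arbitrarily many local steps but impose a linear span condition. Hannah et al. (2018) showed for finite sums that dropping such a condition can save a logarithmic factor. For (1), we show that it saves a polynomial factor, and only at an exponential computational price.

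## 3 Our Contribution

Let $h$ be $\mu_x$-strongly convex and $\mu_y$-strongly concave, and put $\kappa_f=\delta_f/\mu_x$, $\kappa_g=\delta_g/\mu_y$. All results concern the first-order model of Section 4. The lower bounds are for sufficiently large dimension and condition numbers.

- **Exact separation is possible.** Problem (1) can be solved with $\mathcal O(\sqrt{\kappa_f}\log\frac1\varepsilon)$ rounds with $M_f$ and $\mathcal O(\sqrt{\kappa_g}\log\frac1\varepsilon)$ rounds with $M_g$. No individual term needs to be convex, and the coupling may be arbitrarily strong. For $\kappa_f=\kappa_g=\kappa$, this improves the known dependence from $\kappa$ to $\sqrt\kappa$.
- **It requires exponential local work.** In dimension $d$, a randomized method making $e^{o(d)}$ local calls needs $\Omega(\sqrt{\kappa_f\kappa_g}\log\frac1\varepsilon)$ rounds in total. So does a linear span method with any number of local calls. Nested loops attain this bound up to logarithms.
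- **It fails for monotone operators.** Suppose a strongly monotone operator is a completely known operator plus a remote gradient. Then $\Omega(\kappa\log\frac1\varepsilon)$ rounds can be necessary, whatever the server computes.

The method with optimal communication is not meant for practical use. The second result shows that no efficient method has its worst-case guarantee.

## 4 Setting

### 4.1 Notation

The sets $X\subset\mathbb R^{d_x}$ and $Y\subset\mathbb R^{d_y}$ are compact and convex, and $D$ is the diameter of $X\times Y$. The functions $f,g,c,f_1,g_1$ are continuously differentiable. We write

$$p=f-f_1,\qquad q=g-g_1,\qquad h_1=f_1+c-g_1,\qquad\text{so that}\quad h=p+h_1-q.$$

A *round* with $M_f$ gives the value and gradient of $p$ at one point of $X$. A round with $M_g$ does the same for $q$ on $Y$. A *local call* gives the value and gradient of $h_1$ at one point of $X\times Y$. Other computation is free, and outputs are feasible points.

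For $z=(x,y)$, let $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. An *$\varepsilon$-solution* satisfies $\mathbb E\|z-z_*\|_\mu^2\le\varepsilon$, where $z_*$ is the saddle point.

The *problem constants* are $D$, $1/\varepsilon$, the similarity constants, the inverse strong convexity constants, and bounds on the norms and Lipschitz constants of the gradients of $p,q,h_1$. They do not include the dimension. The notation $\tilde{\mathcal O}$ hides powers of their logarithms.

### 4.2 Assumptions

**Assumption 1.** $h$ is convex in $x$ and concave in $y$ on $X\times Y$.

**Assumption 2.** $f_1$ is $\delta_f$-related to $f$, and $g_1$ is $\delta_g$-related to $g$, with $\delta_f,\delta_g>0$.

Linear rates need a stronger form of Assumption 1.

**Assumption 3.** $h$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, and $\kappa_f,\kappa_g\ge1$.

The last assumption is used only to count local calls.

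**Assumption 4.** $\nabla h_1$ is $L$-Lipschitz.

## 5 Complexity Separation via Nested Loops

We first record what standard tools give. The next theorem combines Catalyst (Lin et al., 2015) with the usual linearization of the residual. Its second part follows the nesting of Lin et al. (2020).

**Theorem 1.** *Let Assumptions 2 and 4 hold. The following round complexities are attained with a number of local calls polynomial in the problem constants.*

*(a) Minimizing a $\mu$-strongly convex sum $f(x)+g(x)$ over $X$, with $h_1=f_1+g_1$ and $\mu\le\delta_f\le\delta_g$, takes $\tilde{\mathcal O}(\sqrt{\delta_f/\mu})$ rounds with $M_f$ and $\tilde{\mathcal O}(\sqrt{\delta_g/\mu})$ rounds with $M_g$.*

*(b) Under Assumption 3, problem (1) takes $\tilde{\mathcal O}(\sqrt{\kappa_f})$ rounds with $M_f$ and $\tilde{\mathcal O}(\sqrt{\kappa_f\kappa_g})$ rounds with $M_g$. The roles of the groups may be exchanged.*

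The proof is in Appendix B.

### 5.1 Discussion

For minimization with two groups, non-convex components cost at most logarithms. For saddle point problems, nesting makes either complexity nearly optimal, and the other group pays the product.

## 6 Complexity Separation via Mixed Strategies

Fix $(x,y)\in X\times Y$. For a function $\varphi(u,v)$, define its two partial linearizations and its *reflected model*:

$$\begin{aligned}
\mathsf L_x\varphi(u,v)&=\varphi(x,v)+\langle\nabla_x\varphi(x,v),u-x\rangle,\\
\mathsf U_y\varphi(u,v)&=\varphi(u,y)+\langle\nabla_y\varphi(u,y),v-y\rangle,\\
\mathsf R_{x,y}\varphi&=\mathsf L_x\varphi+\mathsf U_y\varphi-\varphi.
\end{aligned}$$

The method rests on two observations. Assumption 1 gives $\mathsf L_xh\le h\le\mathsf U_yh$, and hence

$$\mathsf L_xh\ \le\ \mathsf R_{x,y}h\ \le\ \mathsf U_yh.\tag{2}$$

Also, the unknown values $p(u)$ and $q(v)$ cancel in the reflected model:

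$$\mathsf R_{x,y}h(u,v)=\mathsf R_{x,y}h_1(u,v)+p(x)+\langle\nabla p(x),u-x\rangle-q(y)-\langle\nabla q(y),v-y\rangle.\tag{3}$$

One round with each group thus determines the model on all of $X\times Y$. The model need not be convex–concave, so we let the players use probability measures. The outer functions in (2) are affine in $u$ and $v$, respectively, which lets us pass back to the means.

For a probability measure $\alpha$, let $m(\alpha)$ be its mean. A measure placed in the argument of a function denotes integration. The method uses a function $K_{x,y}(u,v)$, jointly continuous in its four arguments, such that

$$|K_{x,y}(u,v)-\mathsf R_{x,y}h_1(u,v)|\le\eta.\tag{4}$$

A server with unlimited local computation can take $\eta=0$.

Given positive integers $N_f,N_g$, set

$$A_k=\frac{k^2}{N_f^2},\qquad a_k=A_k-A_{k-1},\qquad\tau_k=\frac{a_k}{A_k},\qquad\lambda=\frac{16\delta_f}{N_f^2}.$$

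The intervals $(A_{k-1},A_k]$, $1\le k\le N_f$, are the *$x$-stages*. Primed quantities and *$y$-stages* are defined in the same way from $N_g$ and $\delta_g$. The nonempty intersections of an $x$-stage with a $y$-stage are the *steps*. They are numbered $t=1,2,\dots$ from left to right, and $\pi_t$ is the length of step $t$.

---

**Algorithm 1** `ReflectedSliding`

**Input:** $\bar x_0=x_0\in X$, $\bar y_0=y_0\in Y$. **Parameters:** $N_f,N_g$.

Set $\Psi_0(\alpha)=\frac\lambda2\|m(\alpha)-x_0\|^2$ and $\Psi_0'(\beta)=\frac{\lambda'}2\|m(\beta)-y_0\|^2$.

**For** each step $t$, lying in $x$-stage $k$ and $y$-stage $j$:

1. If $t$ is the first step of $x$-stage $k$, let $w_k$ be the mean of a minimizer of $\Psi_{k-1}$. Set $\underline x_k=(1-\tau_k)\bar x_{k-1}+\tau_kw_k$ and query $\nabla p(\underline x_k)$. If $t$ is the first step of $y$-stage $j$, obtain $\underline y_j$ and $\nabla q(\underline y_j)$ in the same way.

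2. Find probability measures $\alpha_t$ on $X$ and $\beta_t$ on $Y$ such that
$$\alpha_t\in\arg\min_\alpha\big[\Psi_{k-1}(\alpha)+a_k\ell_t(\alpha)\big],\qquad\beta_t\in\arg\min_\beta\big[\Psi'_{j-1}(\beta)+a'_j\ell'_t(\beta)\big],$$
where
$$\begin{aligned}x_t&=(1-\tau_k)\bar x_{k-1}+\tau_km(\alpha_t),&\ell_t(u)&=K_{x_t,y_t}(u,\beta_t)+\langle\nabla p(\underline x_k),u\rangle,\\ y_t&=(1-\tau'_j)\bar y_{j-1}+\tau'_jm(\beta_t),&\ell'_t(v)&=-K_{x_t,y_t}(\alpha_t,v)+\langle\nabla q(\underline y_j),v\rangle.\end{aligned}$$

3. If $t$ is the last step of $x$-stage $k$, draw a step $i$ of this stage with probability $\pi_i/a_k$ and query $\nabla p(x_i)$. With sums over the steps $s$ of the stage, set
$$\xi_k=a_k\big(\nabla p(x_i)-\nabla p(\underline x_k)\big),\qquad\bar x_k=\sum_s\frac{\pi_s}{a_k}x_s,$$
$$\Psi_k(\alpha)=\Psi_{k-1}(\alpha)+\sum_s\pi_s\ell_s(\alpha)+\langle\xi_k,m(\alpha)\rangle.$$
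If $t$ is the last step of $y$-stage $j$, obtain $\bar y_j$ and $\Psi'_j$ in the same way from $q$ and $\ell'$.

**Output:** $(\bar x,\bar y)=(\bar x_{N_f},\bar y_{N_g})$.

---

Each player runs optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013). Obtaining acceleration from optimism and weighted averages follows Wang and Abernethy (2018) and Cutkosky (2019). Averaging over stages of different lengths is in the spirit of Lan (2016) and Zhang and Jaillet (2025). The new ingredient is the reflected model, played in mixed strategies with a regularizer on the means only.

**Theorem 2.** *Under Assumptions 1–2 and condition (4), Algorithm 1 is well defined. It uses $2N_f$ rounds with $M_f$ and $2N_g$ rounds with $M_g$, and*

$$\mathbb E\max_{u\in X,\,v\in Y}\left[h(\bar x,v)-h(u,\bar y)-\frac{16\delta_f}{N_f^2}\|u-x_0\|^2-\frac{16\delta_g}{N_g^2}\|v-y_0\|^2\right]\le2\eta.$$

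*If $N_f=N_g$, the method is deterministic.*

The proof is in Appendix C. Restarts give exact separation.

**Corollary 1.** *Let Assumptions 2–4 hold, and let $\Delta\ge\max\{2\varepsilon,\|z_0-z_*\|_\mu^2\}$ be given. An $\varepsilon$-solution of (1) can be found with*

$$\mathcal O\Big(\sqrt{\kappa_f}\log\frac\Delta\varepsilon\Big),\qquad\mathcal O\Big(\sqrt{\kappa_g}\log\frac\Delta\varepsilon\Big)$$

*rounds with $M_f$, $M_g$, respectively, and at most $(3+320LD^2/\varepsilon)^{d_x+d_y}$ local calls.*

The error $\eta$ does not accumulate, so the server may also know the coupling only approximately.

**Corollary 2.** *Let $h,h_1$ be arbitrary continuously differentiable functions, with $h$ $\mu$-strongly convex–strongly concave, and let a round return the gradient of $r=h-h_1$. Suppose that each of $\nabla_xr,\nabla_yr$ is $\delta$-Lipschitz in its own variable and $\delta_{xy}$-Lipschitz in the other, where $\mu,\delta_{xy}\le\delta$. With unlimited local computation, an $\varepsilon$-solution can be found in*

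$$\tilde{\mathcal O}\left(\sqrt{\frac\delta\mu}+\frac{\sqrt{\delta\,\delta_{xy}}}{\mu}\right)\quad\text{rounds}.$$

Both corollaries are proved in Appendix D.

### 6.1 Discussion

Problem (1) contains smooth strongly convex minimization in either variable. Both round counts in Corollary 1 therefore match the classical high-dimensional lower bound $\Omega(\sqrt\kappa\log\frac1\varepsilon)$, which holds for randomized methods as well (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).

Corollary 2 has the form of the bound of Wang and Li (2020), with similarity constants in place of smoothness constants. Up to logarithms, it improves on $\delta/\mu$ whenever $\mu,\delta_{xy}\ll\delta$.

## 7 The Price of Complexity Separation

Corollary 1 uses exponentially many local calls. This cannot be avoided.

**Theorem 3.** *There is a universal constant $C$ with the following property. Fix $\delta_f\ge\mu_x>0$ and $\delta_g\ge\mu_y>0$ with $\sqrt{\kappa_f\kappa_g}\ge C$, and an integer $N\ge0$. There are $\gamma>0$ and $d_0$ such that, for every $d\ge d_0$, the following holds on suitable balls $X,Y\subset\mathbb R^d$ centered at $z_0=0$.*

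*For every randomized method with at most $N$ rounds in total and at most $e^{\gamma d}$ local calls, there is a problem (1) satisfying Assumptions 2–4 on which its output $z$ obeys*

$$\mathbb E\|z-z_*\|_\mu^2\ \ge\ \frac1{11}\exp\left(-\frac{CN}{\sqrt{\kappa_f\kappa_g}}\right)\|z_0-z_*\|_\mu^2>0.$$

*The radii and $L$ do not depend on $d$. If $N\le\sqrt{\kappa_f\kappa_g}$, then $d_0$ and $1/\gamma$ are polynomially bounded in $\kappa_f\kappa_g$. The bound also holds with any number of local calls if both components of every query and of the output lie in the span of the partial gradients returned earlier.*

The proof is in Appendix E.

Next, consider a variational inequality: find $x_*\in X$ with $\langle F(x_*),x-x_*\rangle\ge0$ for all $x\in X$. The operator $(\nabla_xh,-\nabla_yh)$ of (1) is a server operator plus the gradient of $p(x)+q(y)$. One might expect this property alone to explain Theorem 2. It does not.

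**Theorem 4.** *Let $\kappa=\delta/\mu\ge120$ and $N\ge0$. In a sufficiently large dimension, there are a ball $X$ centered at $x_0=0$ and a single $\mathcal O(\delta)$-Lipschitz operator $B$ with the following property. For every randomized method that knows $B$ completely and makes at most $N$ first-order queries to $p$ in $X$, there is a function $p$ with $\delta$-Lipschitz gradient such that $F=B+\nabla p$ is $\mu$-strongly monotone and the output $x$ obeys*

$$\mathbb E\|x-x_*\|^2\ge\tfrac1{11}e^{-120N/\kappa}\|x_0-x_*\|^2>0.$$

The proof is in Appendix F.

### 7.1 Discussion

Theorems 1 and 3, with the classical lower bound, describe all achievable pairs $(T_f,T_g)$ of round counts under subexponential local work. Up to logarithms, they are the pairs with

$$T_f\gtrsim\sqrt{\kappa_f},\qquad T_g\gtrsim\sqrt{\kappa_g},\qquad\max\{T_f,T_g\}\gtrsim\sqrt{\kappa_f\kappa_g}.$$

Exponential local work removes the third constraint. When all condition numbers equal $\kappa$, the total number of rounds is as follows, up to logarithms.

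| Problem | Polynomial local work | Unlimited local work |
|---|---|---|
| Minimization | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Saddle point problem (1) | $\kappa$ | $\sqrt\kappa$ |
| Monotone operator with a gradient residual | at least $\kappa$ | at least $\kappa$ |

In our hard instances the remote functions are convex and the server operator is not required to be monotone. Moving a multiple of the squared norm to the server makes its operator monotone and preserves the lower bounds, but the remote functions lose convexity. Hence neither of the two convexity hypotheses of the sliding methods in Section 2.1 can simply be dropped.

## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- A. Beznosikov, G. Scutari, A. Rogozin, A. Gasnikov. Distributed saddle-point problems under data similarity. NeurIPS, 2021.
- E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv, 2023.
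- D. Bylinkin, S. Skorik, D. Bystrov, L. Berezin, A. Avetisyan, A. Beznosikov. Accelerated methods with complexity separation under data similarity for federated learning problems. arXiv:2601.08614, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. AMS, 1952.
- R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.
- D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
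- G. Lan. Gradient sliding for composite optimization. Mathematical Programming, 2016.
- G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv, 2021.
- J. Lee, E. K. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.
- Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
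- J. Zhang, P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

## Appendix A. Auxiliary Lemmas

**Lemma 1** (Lin et al., 2015, Theorem 3.1). *Let $\varphi$ be continuous and $\mu$-strongly convex on a closed convex set. Let $\Delta$ bound the initial gap, let $\theta>0$, and put $b=\mu/(\mu+\theta)$. Step $k$ of the accelerated proximal point method minimizes $\varphi+\frac\theta2\|\cdot-w_k\|^2$, where $w_k$ is an extrapolation of the previous two iterates. If step $k$ has accuracy $\frac29\Delta(1-\sqrt b/2)^k$ for every $k$, then the gap after $k$ steps is at most $\frac{32}b\Delta(1-\sqrt b/2)^{k+1}$.*

**Lemma 2.** *Let $J(\alpha)=\int\varphi\,d\alpha+\frac\lambda2\|m(\alpha)-x_0\|^2$, with $\varphi$ continuous on $X$. Then $J$ has a minimizer $\alpha_*$ among probability measures on $X$, and every minimizer satisfies*

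$$J(\alpha)\ge J(\alpha_*)+\tfrac\lambda2\|m(\alpha)-m(\alpha_*)\|^2\quad\text{for all }\alpha.$$

*Proof.* Existence follows from weak compactness. The function $s\mapsto J((1-s)\alpha_*+s\alpha)$ is a quadratic with leading coefficient $\frac\lambda2\|m(\alpha)-m(\alpha_*)\|^2$. Its derivative at $0$ is nonnegative. ∎

**Lemma 3.** *(a) A Lipschitz operator $F$ on $\mathbb R^d$ is $\nu$-strongly monotone if, almost everywhere, its Jacobian satisfies $\langle v,DF\,v\rangle\ge\nu\|v\|^2$ for all $v$.*

*(b) If $F$ is $\nu$-strongly monotone with $\nu>0$, $z_*$ solves its variational inequality, and $\hat z$ is feasible, then $\|\hat z-z_*\|\le\|F(\hat z)\|/\nu$.*

*Proof.* For (a), mollify $F$, integrate along segments, and pass to the limit. For (b),
$$\nu\|\hat z-z_*\|^2\le\langle F(\hat z)-F(z_*),\hat z-z_*\rangle\le\langle F(\hat z),\hat z-z_*\rangle.\qquad∎$$

Both lower bounds use the following potential. Let $e$ be a unit vector in a Euclidean space, and let $s^\perp$ be the component of $s$ orthogonal to $e$. Let $\mathcal C$ be the closed circular cone with axis $e$ and half-angle $\pi/8$. For $\sigma>0$, put $\mathcal C_\sigma=\sigma e+\mathcal C\subset\mathcal C$ and

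$$P(s)=\tfrac12\operatorname{dist}^2(s-\sigma e,\mathbb R_+e)+\tfrac12\operatorname{dist}^2(s-\sigma e,\mathcal C)+2\sigma\langle e,s\rangle-\sigma^2.$$

**Lemma 4.** *$P$ is convex and has a $2$-Lipschitz gradient. Moreover:*

1. *$P(s)=\|s\|^2$ if $\|s\|\le\sigma/2$.*
2. *$P(s)=\frac12\|s^\perp\|^2+2\sigma\langle e,s\rangle-\sigma^2$ on $\mathcal C_\sigma$.*
3. *$\nabla^2P\succeq\frac1{15}I$ almost everywhere outside $\mathcal C_\sigma$.*

*Proof.* Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. Write $w=s-\sigma e$.

If $\|s\|\le\sigma/2$, then $w$ makes an angle at most $\pi/6$ with $-e$. It thus lies in the polar cone of $\mathcal C$, and both distances equal $\|w\|$. This gives 1. Statement 2 is immediate.

For 3, let $w\notin\mathcal C$. If $\langle w,e\rangle<0$, the first term has Hessian $I$. If $\langle w,e\rangle>0$, it has Hessian $I-ee^\top$, and the distance to $\mathcal C$ is the convex function $\cos\frac\pi8\|w^\perp\|-\sin\frac\pi8\langle w,e\rangle$. Let $b$ be its gradient. Then
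$$\langle v,\nabla^2P\,v\rangle\ge Q:=\|v^\perp\|^2+\langle b,v\rangle^2.$$
Since $\sin\frac\pi8\,|\langle v,e\rangle|\le\|v^\perp\|+|\langle b,v\rangle|$, we obtain $\|v\|^2\le(1+2/\sin^2\frac\pi8)\,Q\le15Q$. ∎

## Appendix B. Proof of Theorem 1

**A reduction.** Let $\varphi=r+\psi$ be $\mu$-strongly convex on a compact convex set, with $\nabla r$ $\delta$-Lipschitz. Lemma 1 with $\theta=2\delta$ reduces its minimization to $\tilde{\mathcal O}(\sqrt{1+\delta/\mu})$ problems $\varphi_w=\varphi+\delta\|\cdot-w\|^2$, each solved to inverse polynomial accuracy.

To minimize $\varphi_w$ from a feasible point $x'$, use the model

$$r(x')+\langle\nabla r(x'),x-x'\rangle+\tfrac\delta2\|x-x'\|^2+\psi(x)+\delta\|x-w\|^2.\tag{5}$$

It is $(\mu+2\delta)$-strongly convex and lies between $\varphi_w$ and $\varphi_w+\delta\|\cdot-x'\|^2$. Evaluate it at the midpoint of $x'$ and the minimizer of $\varphi_w$. By $2\delta$-strong convexity of $\varphi_w$, the value is at most $\frac12(\varphi_w(x')+\min\varphi_w)$. So minimizing (5) halves the gap, up to the error of that minimization.

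Thus $\varphi$ is minimized with $\tilde{\mathcal O}(\sqrt{1+\delta/\mu})$ gradients of $r$ and as many approximate minimizations of models (5). These models need no further access to $r$.

**Part (a).** Apply the reduction with $r=p$. Apply it again to each resulting model, with $r=q$ and strong convexity constant $\mu+2\delta_f$. Each inner application takes $\tilde{\mathcal O}(\sqrt{\delta_g/\delta_f})$ rounds with $M_g$. The innermost models are smooth, strongly convex and local, so projected gradient descent solves them.

**Part (b).** Apply the reduction to $\max_yh(\cdot,y)$ with $r=p$. Each model has the form $\max_yh'(\cdot,y)$, where $h'$ is $h$ with $p$ replaced by an explicit quadratic of Hessian $3\delta_fI$. The function $h'$ is strongly convex–strongly concave.

To find its saddle point, apply the reduction to the $\mu_y$-strongly convex function $-\min_xh'(x,\cdot)$ with $r=q$. This takes $\tilde{\mathcal O}(\sqrt{\kappa_g})$ rounds with $M_g$. The resulting models correspond to smooth, strongly convex–strongly concave local problems, which projected gradient descent–ascent solves. The $x$-component of the saddle point of $h'$ is then recovered by a local best response.

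After the outer loop, recover $y$ by applying the reduction to $-h(x,\cdot)$.

All Lipschitz constants and inverse strong convexity constants above are polynomial in the problem constants, and so are the Lipschitz constants of the best response maps. Every conversion between accuracies therefore loses only a polynomial factor. The nesting depth is bounded, so the stated counts follow. ∎

## Appendix C. Proof of Theorem 2

**Step 2 has a solution.** Map a candidate pair $(\alpha_t,\beta_t)$ to the product of the two sets of minimizers that it defines. The objectives are jointly weakly continuous in the candidate and in the variable of minimization. They are convex in the latter. So the map has a closed graph and nonempty convex values.

Such a map on a compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg, 1952). We fix one for each of the finitely many possible histories.

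Each stage uses two rounds. If $N_f=N_g$, each stage consists of one step, so there is no randomness.

**From the gap to regret.** Write $m_t=m(\alpha_t)$. Let $H_t$ be the right side of (3) at $(x_t,y_t)$, with $K_{x_t,y_t}$ in place of $\mathsf R_{x_t,y_t}h_1$. By (2) and (4),

$$\mathsf L_{x_t}h-\eta\le H_t\le\mathsf U_{y_t}h+\eta.$$

Let step $t$ lie in $x$-stage $k$, so that $A_kx_t=A_{k-1}\bar x_{k-1}+a_km_t$. The function $\mathsf L_{x_t}h(\cdot,v)$ is affine, lies below $h(\cdot,v)$, and agrees with it at $x_t$. Hence

$$A_kh(x_t,v)-A_{k-1}h(\bar x_{k-1},v)\le a_k\mathsf L_{x_t}h(m_t,v)=a_k\mathsf L_{x_t}h(\alpha_t,v)\le a_k\big(H_t(\alpha_t,v)+\eta\big).$$

Average over the stage with weights $\pi_t/a_k$, use convexity of $h(\cdot,v)$, and sum over $k$. This gives $h(\bar x,v)\le\sum_t\pi_tH_t(\alpha_t,v)+\eta$. In the same way, $h(u,\bar y)\ge\sum_t\pi_tH_t(u,\beta_t)-\eta$. Therefore

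$$h(\bar x,v)-h(u,\bar y)\le\operatorname{Reg}(u)+\operatorname{Reg}'(v)+2\eta,\tag{6}$$

where

$$\operatorname{Reg}(u)=\sum_t\pi_t\big[H_t(\alpha_t,\beta_t)-H_t(u,\beta_t)\big],\qquad\operatorname{Reg}'(v)=\sum_t\pi_t\big[H_t(\alpha_t,v)-H_t(\alpha_t,\beta_t)\big].$$

**One stage.** Let $\operatorname{av}_k$ denote the average over $x$-stage $k$ with weights $\pi_t/a_k$. Put

$$e_t=a_k\big(\nabla p(x_t)-\nabla p(\underline x_k)\big),\quad\bar\xi_k=\operatorname{av}_ke_t,\quad\bar m_k=\operatorname{av}_km_t,\quad S_k=\operatorname{av}_k\|m_t-w_k\|^2.$$

We have $x_t-\underline x_k=\tau_k(m_t-w_k)$ and $a_k\tau_k\le4/N_f^2$, so $\|e_t\|\le\frac\lambda4\|m_t-w_k\|$. Let $\mathbb E_k$ be the expectation conditional on everything before the draw in stage $k$. Then

$$\mathbb E_k\xi_k=\bar\xi_k,\qquad\mathbb E_k\|\xi_k\|^2\le\frac{\lambda^2}{16}S_k,\qquad\operatorname{av}_k\langle e_t,m_t-\bar m_k\rangle\le\frac\lambda4S_k.\tag{7}$$

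The last bound uses Cauchy–Schwarz and $\operatorname{av}_k\|m_t-\bar m_k\|^2\le S_k$.

Let $\Psi_k^*=\min\Psi_k$. Apply Lemma 2 first to $\Psi_{k-1}+a_k\ell_t$ and then to $\Psi_{k-1}$. For every $\alpha$,

$$\Psi_{k-1}(\alpha)+a_k\ell_t(\alpha)\ge\Psi_{k-1}^*+\tfrac\lambda2\|m_t-w_k\|^2+a_k\ell_t(\alpha_t)+\tfrac\lambda2\|m(\alpha)-m_t\|^2.$$

Average over the stage and add $\langle\xi_k,m(\alpha)\rangle$. The left side becomes $\Psi_k(\alpha)$. On the right, use $\operatorname{av}_k\|m(\alpha)-m_t\|^2\ge\|m(\alpha)-\bar m_k\|^2$ and complete the square:

$$\Psi_k^*\ge\Psi_{k-1}^*+a_k\operatorname{av}_k\ell_t(\alpha_t)+\frac\lambda2S_k+\langle\xi_k,\bar m_k\rangle-\frac{\|\xi_k\|^2}{2\lambda}.\tag{8}$$

**Summation.** We have $\Psi_0^*=0$, and $\Psi_{N_f}^*$ is at most the value of $\Psi_{N_f}$ at the point mass on $u$. Summing (8) gives

$$\sum_t\pi_t[\ell_t(\alpha_t)-\ell_t(u)]\le\frac\lambda2\|u-x_0\|^2+\sum_k\left[\langle\xi_k,u-\bar m_k\rangle-\frac\lambda2S_k+\frac{\|\xi_k\|^2}{2\lambda}\right].$$

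Up to a term independent of $u$, $H_t(u,\beta_t)$ equals $\ell_t(u)+\langle e_t,u\rangle/a_k$. So $\operatorname{Reg}(u)$ is the left side above plus

$$\sum_k\big[\operatorname{av}_k\langle e_t,m_t-\bar m_k\rangle+\langle\bar\xi_k,\bar m_k-u\rangle\big].$$

Put $\zeta_k=\xi_k-\bar\xi_k$. Use (7), and apply Young's inequality to $\langle\sum_k\zeta_k,u-x_0\rangle$:

$$\operatorname{Reg}(u)-\lambda\|u-x_0\|^2\le\sum_k\left[-\frac\lambda4S_k+\frac{\|\xi_k\|^2}{2\lambda}+\langle\zeta_k,x_0-\bar m_k\rangle\right]+\frac1{2\lambda}\Big\|\sum_k\zeta_k\Big\|^2.$$

The right side does not depend on $u$. The $\zeta_k$ are martingale differences, and $\bar m_k$ is determined before the draw in stage $k$. By (7), the expectation of the right side is at most

$$\left(-\frac14+\frac1{32}+\frac1{32}\right)\lambda\sum_k\mathbb ES_k\le0.$$

The same argument bounds $\operatorname{Reg}'(v)-\lambda'\|v-y_0\|^2$. Substituting both bounds into (6) proves the theorem. ∎

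## Appendix D. Proofs of Corollaries 1 and 2

**Corollary 1.** Take $N_f=\lceil8\sqrt{\kappa_f}\rceil$, $N_g=\lceil8\sqrt{\kappa_g}\rceil$ and $\eta=\varepsilon/16$. Assumption 3 gives $h(\bar x,y_*)-h(x_*,\bar y)\ge\frac12\|\bar z-z_*\|_\mu^2$. By Theorem 2,

$$\mathbb E\|\bar z-z_*\|_\mu^2\le\tfrac12\|z_0-z_*\|_\mu^2+4\eta.$$

After $\lceil\log_2(2\Delta/\varepsilon)\rceil$ runs, each started at the previous output, the expected error is at most $\varepsilon/2+8\eta=\varepsilon$.

It remains to construct $K$, once for all runs. Let $\rho=\min\{D,\eta/(10LD)\}$. Query $h_1$ on a maximal $\rho$-separated subset of $X\times Y$. This set has at most $(1+2D/\rho)^{d_x+d_y}$ points, which is within the stated bound.

Take a continuous partition of unity subordinate to the balls of radius $2\rho$ around these points. Averaging the first-order Taylor polynomials approximates $h_1$ within $2L\rho^2$. Averaging the gradients approximates $\nabla h_1$ within $2L\rho$. Substitute these approximations into the formula for $\mathsf R_{x,y}h_1$. The result is continuous, and its error is at most $6L\rho^2+4L\rho D\le\eta$. ∎

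**Corollary 2.** First suppose that $\delta_{xy}\le\mu/224$ and $\|z_0-z_*\|\le\rho$. Intersect $X$ and $Y$ with the balls of radius $\rho$ around $x_0$ and $y_0$. Put

$$p=r(\cdot,y_0),\qquad q=r(x_0,y_0)-r(x_0,\cdot),\qquad E=r-p+q.$$

Then $h=p+(h_1+E)-q$. On the restricted sets, $|E|\le\delta_{xy}\rho^2$ and both partial gradients of $E$ have norm at most $\delta_{xy}\rho$. Hence $|\mathsf R_{x,y}E|\le7\delta_{xy}\rho^2$.

Apply Theorem 2 with server function $h_1+E$, model $K=\mathsf Rh_1$, and $N_f=N_g=\lceil16\sqrt{\delta/\mu}\rceil$. Deterministically,

$$\frac\mu2\|\bar z-z_*\|^2\le\frac\mu{16}\rho^2+14\delta_{xy}\rho^2\le\frac\mu8\rho^2.$$

So each run halves $\rho$.

In general, set $\theta=224\delta_{xy}$. Map $z'$ to the saddle point of $h+\frac\theta2\|x-x'\|^2-\frac\theta2\|y-y'\|^2$. This resolvent fixes $z_*$ and contracts distances by the factor $\theta/(\theta+\mu)$. Thus $\tilde{\mathcal O}(1+\theta/\mu)$ evaluations of inverse polynomial accuracy suffice. By the first case, with $\mu+\theta$ in place of $\mu$, each takes $\tilde{\mathcal O}(\sqrt{\delta/(\mu+\theta)})$ rounds. The product is the stated bound. ∎

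## Appendix E. Proof of Theorem 3

We build a chain whose solution decays as slowly as that of a bilinear game. The coupling in each link is switched off until the next coordinate has been found, and only a remote query can find it. Hiding a chain in random directions follows Woodworth and Srebro (2016) and Carmon et al. (2020). The main task here is to keep the switch convex–concave.

### E.1 One link

Use Lemma 4 in $\mathbb R^2$ with $e=(1,1)/\sqrt2$. Every $s=(s_0,s_1)\in\mathcal C$ satisfies

$$s_1\ge\tan(\pi/8)\,s_0\ge s_0/\sqrt6\ge0.\tag{9}$$

For $s,t\in\mathbb R^2$, write $w_0=(s_0,t_0)$ and $w_1=(s_1,t_1)$.

**Lemma 5.** *There is a universal constant $C_0$ such that, for every $\sigma>0$, some function $\Gamma(s,t)$ with $(C_0/15)$-Lipschitz gradient has the following properties.*

1. *$C_0P(s)+\Gamma(s,t)-C_0P(t)$ is convex–concave on $\mathbb R^2\times\mathbb R^2$.*
2. *$\Gamma(s,t)=s_0t_1-s_1t_0$ on $\mathcal C_\sigma\times\mathcal C_\sigma$.*
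3. *On $\{\|w_1\|\le\sigma/40\}$, $\Gamma$ depends only on $w_0$. It vanishes there if also $\|w_0\|\le\sigma/4$.*

*Proof.* Fix smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ such that:

- $\chi_1=0$ on $[0,\frac14]$ and $\chi_1=1$ on $[\frac13,\infty]$;
- $\chi_2=1$ on $[0,\frac13]$ and $\chi_2=0$ on $[\frac25,\infty]$;
- $\chi_3=1$ on $[0,\frac14]$ and $\chi_3=0$ on $[\frac12,\infty)$.

Fix also a smooth $\phi$ supported in $[-3,3]$, with $\phi''\ge0$ on $[0,\infty)$ and $\phi''\ge1$ on $[0,2]$. To obtain it, integrate a nonnegative bump twice from the right and cut the result off on the negative axis. Define

$$G(s,t)=\chi_1\!\left(\frac{\|w_1\|}{\|w_0\|}\right)(s_0t_1-s_1t_0),\qquad W(s,t)=\chi_2\!\left(\frac{|t_1|}{|t_0|}\right)t_0^2\,\phi\!\left(\frac{s_0}{|t_0|}\right),$$

with $G(0,0)=0$, and $W=0$ when $t_0=0$.

Both functions are positively homogeneous of degree two. The first is smooth on $\mathbb R^4\setminus\{0\}$. The second, as a function of $(s_0,t_0,t_1)$, is smooth on $\mathbb R^3\setminus\{0\}$. Hence both have Lipschitz gradients. Let $L_G$ be the constant for $G$, and set

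$$\Gamma(s,t)=\left[1-\chi_3\Big(\frac{\|w_0\|}\sigma\Big)\chi_3\Big(\frac{\|w_1\|}\sigma\Big)\right]\Big[G(s,t)+3L_G\big(W(s,t)-W(t,s)\big)\Big].$$

The product of cutoffs is smooth and compactly supported, so $\nabla\Gamma$ is Lipschitz. By homogeneity, its constant $L_\Gamma$ does not depend on $\sigma$. Take $C_0=\max\{15L_\Gamma,4L_G\}$.

*Property 2.* If $s\in\mathcal C_\sigma$, then $s_0\ge\sigma/\sqrt2$, so the first bracket equals $1$. If also $t\in\mathcal C_\sigma$, then (9) and $1/\sqrt6>2/5$ give $\chi_1=1$ and $W(s,t)=W(t,s)=0$.

*Property 3.* Let $\|w_1\|\le\sigma/40$. The first bracket then depends only on $w_0$, and it vanishes if $\|w_0\|\le\sigma/4$. Otherwise $\|w_1\|\le\|w_0\|/10$, so $G=0$. In that case, if $\phi(s_0/|t_0|)\ne0$, then $\|w_0\|\le\sqrt{10}\,|t_0|$ and hence $|t_1|\le|t_0|/3$. So $W(s,t)=t_0^2\phi(s_0/|t_0|)$. The same reasoning applies to $W(t,s)$.

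*Property 1.* Since $\Gamma(t,s)=-\Gamma(s,t)$, it suffices to prove convexity in $s$. By Lemma 3(a) and continuity, it suffices to check the Hessian in $s$ at almost every $(s,t)$.

Outside $\mathcal C_\sigma$, we have $C_0\nabla^2P\succeq L_\Gamma I$, which is enough. Let $s$ be interior to $\mathcal C_\sigma$. Near such a point the first bracket equals $1$ and $W(t,s)=0$. Also $W(\cdot,t)$ has a positive semidefinite Hessian, because $s_0>0$. Two cases remain.

- If $\|w_1\|>\|w_0\|/3$, then $G$ is locally linear in $s$, and we are done.
- If $\|w_1\|\le\|w_0\|/3$, then (9) gives $s_0^2/18+t_1^2\le t_0^2/9$. Thus $|t_1|\le|t_0|/3$ and $0<s_0\le\sqrt2\,|t_0|$, so $\partial_{s_0}^2W(s,t)\ge1$. The Hessian form in a direction $v$ is at least
$$-L_G\|v\|^2+3L_Gv_0^2+\tfrac{C_0}2(v_0-v_1)^2.$$
This is nonnegative, because $\|v\|^2\le3v_0^2+2(v_0-v_1)^2$. ∎

### E.2 The chain

Rescaling $x$ and $y$ separately preserves $\kappa_f$, $\kappa_g$ and $\|\cdot\|_\mu$. We may therefore assume $\delta_f=\delta_g=C:=4C_0$. Define $\omega$ by

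$$2\sinh\omega=\sqrt{\mu_x\mu_y}=C/\sqrt{\kappa_f\kappa_g}.$$

Then $2\omega\le C/\sqrt{\kappa_f\kappa_g}\le1$. Put $\nu_x=\mu_x+C_0(\cosh\omega-1)$ and $\nu_y=\mu_y+C_0(\cosh\omega-1)$.

Let $u_0,\dots,u_n\in\mathbb R^d$ be orthonormal, with $n>N$. In this appendix, write $x_k=\langle u_k,x\rangle$ and $y_k=\langle u_k,y\rangle$. Take $f_1=g_1=0$, $f=g=p$ and $c=h_1$, where

$$p(x)=C_0\Big(2\|x\|^2+\sum_{k<n}\big[P(x_k,x_{k+1})-x_k^2-x_{k+1}^2\big]\Big),$$

$$h_1(x,y)=\sum_{k<n}\Gamma\big((x_k,x_{k+1}),(y_k,y_{k+1})\big)+\frac{\nu_x}2\|x\|^2-\frac{\nu_y}2\|y\|^2+b_xx_0+b_yy_0.$$

The numbers $b_x,b_y$ are chosen below.

Each bracket in $p$ is concave. Also, $p$ equals $C_0\sum_kP(x_k,x_{k+1})$ plus a positive semidefinite quadratic form. Thus $p$ is convex with a $4C_0$-Lipschitz gradient, and Assumption 2 holds. Lemma 5(1) gives Assumption 3. Each coordinate occurs in at most two links, so Assumption 4 holds with $L$ independent of $d$.

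### E.3 The solution

Consider the point $\hat z$ whose components lie in the span of the $u_k$, with

$$\hat x_k=\mu_x^{-1/2}e^{-\omega k},\qquad\hat y_k=\mu_y^{-1/2}e^{-\omega k}.$$

Let $X=Y$ be the ball of radius $\rho$, where $\rho^2=(\mu_x^{-1}+\mu_y^{-1})/(1-e^{-2\omega})$. Then $\hat z$ is feasible.

Since $e^{-\omega}\ge e^{-1/2}>\tan\frac\pi8$, all consecutive pairs of coordinates of $\hat x$ and $\hat y$ are interior to $\mathcal C_\sigma$ once $\sigma$ is at most a small constant times $e^{-\omega n}$. For $0<k<n$, Lemmas 4(2) and 5(2) then give

$$\begin{aligned}
\partial_{x_k}h(\hat z)&=\hat y_{k+1}-\hat y_{k-1}+\tfrac{C_0}2(2\hat x_k-\hat x_{k-1}-\hat x_{k+1})+\nu_x\hat x_k+2\sqrt2C_0\sigma\\
&=-2\hat y_k\sinh\omega+\mu_x\hat x_k+2\sqrt2C_0\sigma=2\sqrt2C_0\sigma.
\end{aligned}$$

Likewise, $\partial_{y_k}h(\hat z)=2\hat x_k\sinh\omega-\mu_y\hat y_k-2\sqrt2C_0\sigma=-2\sqrt2C_0\sigma$.

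Choose $b_x,b_y$ so that both derivatives vanish at $k=0$. These numbers do not depend on the $u_k$. At $k=n$ the derivatives are $\mathcal O(\rho e^{-\omega n}+\sigma)$. The gradient has no component orthogonal to the $u_k$. By Lemma 3(b),

$$\|z_*-\hat z\|=\mathcal O\left(\frac{\rho e^{-\omega n}+\sigma\sqrt n}{\min\{\mu_x,\mu_y\}}\right).\tag{10}$$

As $n\to\infty$, the fraction of $\|\hat z\|_\mu^2$ carried by the indices $k>N$ tends to $e^{-2\omega(N+1)}$. Choose $n$ large and then $\sigma$ small. By (10), every $z$ with $|x_k|,|y_k|\le\sigma$ for all $N<k\le n$ then satisfies

$$\|z-z_*\|_\mu^2\ge\tfrac12e^{-2\omega(N+1)}\|z_*\|_\mu^2>0.\tag{11}$$

These choices do not depend on $d$. If $N\le\sqrt{\kappa_f\kappa_g}$, then $\omega N=\mathcal O(1)$. In that case $n=\mathcal O(\omega^{-1}\log(\kappa_f\kappa_g))$ suffices, with $1/\sigma$ polynomial in $\kappa_f\kappa_g$.

### E.4 Local calls reveal no new direction

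Call a point chosen after exactly $j$ rounds *blind* if $|x_k|,|y_k|<\sigma/60$ for all $j<k\le n$. Near a blind point the oracles simplify as follows.

- By Lemma 5(3), the links $k>j$ of $h_1$ vanish, and link $j$ is unchanged if $x_{j+1},y_{j+1}$ are replaced by zero. So $h_1$ agrees with a truncation that depends only on $u_0,\dots,u_j$.
- By Lemma 4(1), the brackets $k>j$ in $p$ vanish. So $p$ agrees with a truncation that depends only on $u_0,\dots,u_{j+1}$.

Choose $(u_k)$ uniformly among orthonormal systems. Fix the random seed of the method, and run it with these truncations as its oracles. For each query, and for the output, the event that it comes after exactly $j$ rounds is determined by $u_0,\dots,u_j$. So is the point itself on that event.

Given these vectors, each later $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, provided $d\ge2n+2$. We use the standard spherical cap bound $\mathbb P(|\langle u,x\rangle|\ge a\|x\|)\le2e^{-d'a^2/2}$ in dimension $d'$. With $\gamma=\sigma^2/(28800\rho^2)$, a given coordinate violates blindness with probability at most $2e^{-2\gamma d}$.

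The probability that some query or the output is not blind is therefore at most

$$4n\,(e^{\gamma d}+N+1)\,e^{-2\gamma d}.$$

This is at most $\frac12$ for $d\ge d_0$, where $d_0$ is polynomial in $n$ and $1/\gamma$.

When all points are blind, the truncated run coincides with the true run, and (11) applies to the output. The value $\|z_*\|_\mu$ is the same for all orthonormal systems. Averaging over the seed and the system, we find a fixed system for which

$$\mathbb E\|z-z_*\|_\mu^2\ge\frac14e^{-2\omega(N+1)}\|z_*\|_\mu^2\ge\frac1{11}\exp\left(-\frac{CN}{\sqrt{\kappa_f\kappa_g}}\right)\|z_*\|_\mu^2.$$

Finally, consider a span method. The same truncations show by induction that, after $j$ rounds, both components of every query lie in the span of $u_0,\dots,u_j$. All its points are blind, however many local calls it makes, so (11) applies. ∎

## Appendix F. Proof of Theorem 4

**The instance.** After multiplying the operator by a constant, assume $\delta=60$. Put

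$$\omega=\mu=60/\kappa\le\tfrac12,\qquad\nu=1-e^{-\omega}+15(\cosh\omega-1)\ge\mu.$$

Index the coordinates by the nodes of a rooted tree of depth $n>N$ in which every internal node has $m$ children. Define

$$B_a(x)=\max\big(\{0\}\cup\{x_{a'}:a'\text{ is a child of }a\}\big)-x_a+\nu x_a+b\,\mathbf 1[a\text{ is the root}].$$

The number $b$ is chosen below. The sets of children are disjoint, so $B$ is $(2+\nu)$-Lipschitz.

Choose a path $a_0,\dots,a_n$ from the root to a leaf. For $k<n$, let $x^{(k)}$ be the restriction of $x$ to $a_k$ and its children. Let $P_k$ be the potential of Lemma 4 on this block, with axis $(e_{a_k}+e_{a_{k+1}})/\sqrt2$. Set

$$p(x)=15\Big(2\|x\|^2+\sum_{k<n}\big[P_k(x^{(k)})-\|x^{(k)}\|^2\big]\Big).$$

As in Section E.2, $p$ is convex with a $60$-Lipschitz gradient.

**Strong monotonicity.** Let $O$ be the set of all nodes other than $a_0,\dots,a_{n-1}$. For a direction $v$, write $v_k=v_{a_k}$. The root and the nodes of $O$ each lie in at most one block, and all other nodes lie in two. Hence, almost everywhere,

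$$\langle v,\nabla^2p\,v\rangle\ge15\sum_{k<n}\langle v^{(k)},\nabla^2P_k\,v^{(k)}\rangle+30\big(v_0^2+\|v_O\|^2\big).\tag{12}$$

Also, almost everywhere,

$$\langle v,DB\,v\rangle-\nu\|v\|^2=\sum_av_a(v'_a-v_a),$$

where $v'_a$ is either zero or the coordinate of $v$ at the maximizing child of $a$. Children of nodes in $O$ belong to $O$, so the terms with $a\in O$ sum to at least $-2\|v_O\|^2$.

Write the term of $a_k$, for $k<n$, as

$$\tfrac12(v_{k+1}^2-v_k^2)+\big[v_kv'_{a_k}-\tfrac12v_k^2-\tfrac12v_{k+1}^2\big].$$

The first parts telescope to at least $-\frac12v_0^2$. For the bracket there are two cases.

- Suppose $x^{(k)}$ is interior to the cone $\mathcal C_\sigma$ of its block. The axis makes an angle $\pi/4$ with $e_{a_{k+1}}$, and an angle $\pi/3$ with $e_{a_{k+1}}-e_{a'}$ for every other child $a'$. Since $\pi/3+\pi/8<\pi/2$, the maximum in $B_{a_k}$ is attained only at $a_{k+1}$. The bracket equals $-\frac12(v_k-v_{k+1})^2\ge-\|(v^{(k)})^\perp\|^2$.
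- Suppose $x^{(k)}$ lies outside the cone. The bracket is at least $-\|v^{(k)}\|^2$.

By Lemma 4, the $k$-th term of (12) compensates for the bracket in both cases. The last term of (12) compensates for $-\frac12v_0^2-2\|v_O\|^2$. By Lemma 3(a), $F=B+\nabla p$ is $\nu$-strongly monotone.

**The solution.** Let $\hat x_{a_k}=e^{-\omega k}$, and let $\hat x$ vanish off the path. Let $X$ be the ball of radius $\rho=(1-e^{-2\omega})^{-1/2}$. For small $\sigma$, every block of $\hat x$ is interior to its cone. Then $F(\hat x)$ vanishes off the path, and for $0<k<n$,

$$F_{a_k}(\hat x)=\big(e^{-\omega}-1+\nu-15(\cosh\omega-1)\big)e^{-\omega k}+30\sqrt2\,\sigma=30\sqrt2\,\sigma.$$

Choose $b$ so that $F_{a_0}(\hat x)=0$. By symmetry, $b$ does not depend on the path, so $B$ is the same for all instances. At the leaf, $F_{a_n}(\hat x)=\mathcal O(e^{-\omega n}+\sigma)$.

As in Section E.3, choose $n$ large and then $\sigma$ small, independently of $m$. Every $x$ with $|x_{a_k}|\le\sigma$ for all $k>N$ then satisfies

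$$\|x-x_*\|^2\ge\tfrac12e^{-2\omega(N+1)}\|x_*\|^2>0.\tag{13}$$

**One node per query.** Choose the path uniformly. Call a point chosen after $j$ queries *blind* if its restriction to the subtree rooted at $a_{j+1}$ has norm less than $\sigma/2$. Near such a point, the brackets $k>j$ in $p$ vanish. So $p$ agrees with a truncation that depends only on $a_0,\dots,a_{j+1}$.

Run the method with these truncations. For a fixed seed, its point after $j$ queries depends only on $a_0,\dots,a_j$. Its norm is at least $\sigma/2$ on at most $4\rho^2/\sigma^2$ of the $m$ subtrees below $a_j$. If $m\ge8(N+1)\rho^2/\sigma^2$, all queries and the output are therefore blind with probability at least $\frac12$.

On this event the run coincides with the true run, and (13) applies. Since $\|x_*\|$ does not depend on the path, some fixed path satisfies

$$\mathbb E\|x-x_*\|^2\ge\tfrac14e^{-2\omega(N+1)}\|x_*\|^2\ge\tfrac1{11}e^{-120N/\kappa}\|x_*\|^2.\qquad∎$$
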